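\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A short proof of the spectral distribution theorem for
symmetrizable block tridiagonal symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

Adriani and Tento showed that a block tridiagonal matrix-sequence with Toeplitz
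blocks is spectrally distributed as its symbol, when the generating functions
are real and bounded and those next to the diagonal have positive essential
infimum. We give a short proof, based on a change of inner product and on one
trace inequality. It involves no auxiliary matrix-sequence and no earlier
distribution theorem, and it gives an explicit error bound for Lipschitz test
functions. With an additional argument, the same inequality covers all
square-integrable matrix-valued symbols whose eigenvalues are real almost
everywhere.

\medskip
\noindent
\textit{Keywords} Toeplitz blocks, Non-Hermitian matrices, Spectral
distribution, Trace inequalities

\section{Introduction}\label{sec:intro}

Szeg\H{o}'s theorem says that the eigenvalues of the Toeplitz matrix $T_n(f)$
generated by a real function $f$ behave, for large $n$, like a uniform sampling
of $f$. In the language of matrix-sequences this is written
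$\{T_n(f)\}_n\sim_\lambda f$ (see Definition~\ref{def:distr}). Relations of this
kind are used in the analysis of discretized differential equations and of
iterative solvers \cite{GS17}. They may fail for non-Hermitian matrices: for
example, $T_n(\ee^{\ii\theta})$ is nilpotent, although its symbol has modulus
one.

For a fixed $k\ge 2$, we consider the matrices
\begin{equation}\label{eq:A}
\mathcal A_n=
\begin{bmatrix}
T_n(f_{1,1}) & T_n(f_{1,2}) & & \\
T_n(f_{2,1}) & T_n(f_{2,2}) & \ddots & \\
 & \ddots & \ddots & T_n(f_{k-1,k})\\
 & & T_n(f_{k,k-1}) & T_n(f_{k,k})
\end{bmatrix}.
\end{equation}
Their symbol is the tridiagonal matrix $F=[f_{i,j}]_{i,j=1}^k$, where
$f_{i,j}=0$ for $|i-j|>1$. Our purpose is to give a simple proof of the following
result of Adriani and Tento \cite[Theorem 1.1]{AT26}.

\begin{thm}\label{thm:main}
Let the functions $f_{i,j}\in L^\infty([-\pi,\pi])$ in \eqref{eq:A} be real
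almost everywhere, with $\essinf f_{j,j+1}>0$ and $\essinf f_{j+1,j}>0$ for
$j=1,\dots,k-1$. Then
\[
\{\mathcal A_n\}_n\sim_\lambda F
\qquad\text{and, equivalently,}\qquad
\{\mathcal A_n\}_n\sim_\lambda \tilde F,
\]
where $\tilde F$ is the symmetric tridiagonal matrix with diagonal entries
$f_{j,j}$ and off-diagonal entries $(f_{j,j+1}f_{j+1,j})^{1/2}$.
\end{thm}

We know of two earlier proofs. The one in \cite{AT26} conjugates $\mathcal A_n$
by products of geometric means of Toeplitz matrices, and shows through circulant
approximations that the result is close to a Hermitian matrix. It then applies
the theory of Generalized Locally Toeplitz (GLT) sequences and the perturbation
theorem of Barbarino and Serra-Capizzano \cite{BS20}. The other is to specialize
the theorem of Donatelli, Neytcheva and Serra-Capizzano \cite{DNS12}, which
extends work of Tilli \cite{T99}. That theorem treats bounded symbols whose
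eigenvalues have an essential range with empty interior and connected
complement. It rests on the clustering of the eigenvalues, on limits of traces of
polynomials, and on Mergelyan's theorem.

Our proof, like that of \cite{AT26}, starts from the classical diagonal
symmetrization of a tridiagonal matrix. However, we do not try to symmetrize
$\mathcal A_n$. We use the diagonal factor as a weight on $L^2$, so that
multiplication by $F$ becomes exactly self-adjoint. Then $\mathcal A_n$ is the
compression of a self-adjoint operator by a projection which need not be
orthogonal, but whose norm is bounded independently of $n$. One inequality,
Lemma~\ref{lem:trace}, compares the eigenvalues of such a compression directly
with the integral of the symbol. The tools needed are Schur's triangularization,
the spectral theorem and Parseval's identity.

Lemma~\ref{lem:trace} combines two known ideas. Comparing $\tr\phi(PMP)$ with
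$\tr P\phi(M)P$ through the Hilbert--Schmidt norm of $(I-P)MP$ is a standard route
to Szeg\H{o} theorems when $M$ is self-adjoint and $P$ is orthogonal; see Laptev
and Safarov \cite{LS96}. Passing to a Schur basis and using symmetry to control
the entries above the diagonal is the idea behind Kahan's bound for nearly
Hermitian matrices \cite{K75}. What we add is the observation that the second idea
allows oblique projections in the first. Neither result is used as an input.

The lemma also leads to the following extension, whose essentially bounded case
is contained in \cite{DNS12}.

\begin{thm}\label{thm:L2}
Let $F=[f_{i,j}]_{i,j=1}^k$, not necessarily tridiagonal, have entries in
$L^2([-\pi,\pi])$. If all the eigenvalues of $F(\theta)$ are real for almost
every $\theta$, then $\{[T_n(f_{i,j})]_{i,j=1}^k\}_n\sim_\lambda F$.
\end{thm}

This implies the conjecture in \cite[Section 5]{AT26}, with its cycle condition
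understood for cycles of every length.

Section~\ref{sec:tools} fixes the notation and records two identities for
Toeplitz blocks. Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
Section~\ref{sec:L2}, which is not needed for that proof, deals with
Theorem~\ref{thm:L2} and the conjecture. Section~\ref{sec:end} lists some
remaining questions.

\section{Preliminary tools: Spectral distribution, Toeplitz blocks}
\label{sec:tools}

We write $\mathrm d\mu=\mathrm d\theta/(2\pi)$ on $[-\pi,\pi]$, and take $L^2$
norms with respect to $\mu$. If $R$ is a linear map from a finite-dimensional
Hilbert space to a Hilbert space, then $\norm{R}_\HS^2=\sum_j\norm{Ru_j}^2$ for
any orthonormal basis $(u_j)$ of the domain. For matrices this is the Frobenius
norm. Recall that $\norm{XRY}_\HS\le\norm X\norm R_\HS\norm Y$, where
$\norm{\cdot}$ is the operator norm.

\subsection{Spectral distribution}

For an $m\times m$ matrix $X$ and a function $\phi:\C\to\C$, set
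\[
\Sigma_\phi(X)=\frac1m\sum_{j=1}^m\phi(\lambda_j(X)),
\]
the eigenvalues being repeated according to their algebraic multiplicity.

\begin{defn}\label{def:distr}
Let $A_n$ be square matrices of increasing size and let
$F:[-\pi,\pi]\to\C^{k\times k}$ be measurable. The relation
$\{A_n\}_n\sim_\lambda F$ means that
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\Sigma_\phi(A_n)=\int\Sigma_\phi(F(\theta))\dd\mu
\end{equation}
for every continuous $\phi:\C\to\C$ with compact support.
\end{defn}

Every such $\phi$ is a uniform limit of bounded Lipschitz functions, and
$|\Sigma_\phi-\Sigma_\psi|\le\sup|\phi-\psi|$. It is therefore enough to prove
\eqref{eq:distr} for bounded Lipschitz $\phi$.

\subsection{Toeplitz blocks as compressions}

The Toeplitz matrix generated by $f$ is $T_n(f)=[\hat f(p-q)]_{p,q=0}^{n-1}$, where
$\hat f(l)=\int f(\theta)\ee^{-\ii l\theta}\dd\mu$. Let $e_1,\dots,e_k$ be the
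canonical basis of $\C^k$. In $L^2([-\pi,\pi];\C^k)$, consider the orthonormal
basis $w_{j,p}=\ee^{\ii p\theta}e_j$ and the subspace
\[
V_n=\spn\{w_{j,p}:\ 1\le j\le k,\ 0\le p<n\}.
\]
Let $P_n$ be the orthogonal projection onto $V_n$.

Let $G=[g_{i,j}]$ be a bounded measurable $k\times k$ matrix function, and let
$M_G$ be multiplication by $G$. Since
$\ip{M_Gw_{j,q}}{w_{i,p}}=\hat g_{i,j}(p-q)$, the operator $P_nM_G|_{V_n}$ has
matrix $[T_n(g_{i,j})]_{i,j=1}^k$. In particular,
\begin{equation}\label{eq:trace}
\tr\big(P_nM_G|_{V_n}\big)=n\int\tr G(\theta)\dd\mu .
\end{equation}
For each $l\in\Z$, exactly $\min(|l|,n)$ of the integers $q\in[0,n)$ satisfy
$q+l\notin[0,n)$. Hence Parseval's identity gives
\begin{equation}\label{eq:leak}
\begin{gathered}
\norm{(I-P_n)M_G|_{V_n}}_\HS=\sqrt n\,\omega_n(G),\\
\text{where}\quad
\omega_n(G)^2=\sum_{l\in\Z}\min\Big(\frac{|l|}{n},1\Big)\|\hat G(l)\|_\HS^2 .
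\end{gathered}
\end{equation}
As $\sum_l\|\hat G(l)\|_\HS^2<\infty$, dominated convergence shows that
$\omega_n(G)\to0$.

\section{Proof of the main result}\label{sec:main}

We first prove the trace inequality. Note that $P$ need not be orthogonal and $A$
need not be diagonalizable.

\begin{lem}\label{lem:trace}
Let $M$ be a bounded self-adjoint operator on a complex Hilbert space, and let $P$
be a bounded projection onto a subspace $V$ of finite dimension $N$. Let
$A:V\to V$ be linear, with eigenvalues $\lambda_1,\dots,\lambda_N$. If
$\phi:\C\to\C$ is Lipschitz with constant $L$, then
\[
\Big|\tr\big(P\phi(M)|_V\big)-\sum_{j=1}^N\phi(\lambda_j)\Big|
\le L\norm P\sqrt{2N}\,\norm{M|_V-A}_\HS .
\]
\end{lem}

\begin{proof}
By Schur's theorem, $V$ has an orthonormal basis $u_1,\dots,u_N$ such that
$Au_j-\lambda_ju_j$ lies in $U_j=\spn\{u_i:i<j\}$. Put $r_j=Mu_j-Au_j$. The
vectors $(M-\lambda_j)u_j$ and $r_j$ have the same component orthogonal to $U_j$.
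For $i<j$ we have $Au_i\perp u_j$, so that
\[
\ip{(M-\lambda_j)u_j}{u_i}=\ip{u_j}{Mu_i}=\ip{u_j}{r_i}.
\]
Thus $\norm{(M-\lambda_j)u_j}^2\le\norm{r_j}^2+\sum_{i<j}|\ip{u_j}{r_i}|^2$.
Summing over $j$ and applying Bessel's inequality to each $r_i$, we obtain
\begin{equation}\label{eq:res}
\sum_{j=1}^N\norm{(M-\lambda_j)u_j}^2\le2\sum_{j=1}^N\norm{r_j}^2
=2\norm{M|_V-A}_\HS^2 .
\end{equation}
Since $|\phi(t)-\phi(\lambda_j)|\le L|t-\lambda_j|$ for real $t$, the spectral
theorem gives
$\norm{(\phi(M)-\phi(\lambda_j))u_j}\le L\norm{(M-\lambda_j)u_j}$. As $Pu_j=u_j$,
the quantity to be estimated is
\[
\Big|\sum_{j=1}^N\ip{P(\phi(M)-\phi(\lambda_j))u_j}{u_j}\Big|
\le L\norm P\sum_{j=1}^N\norm{(M-\lambda_j)u_j}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:res} finish the proof.
\end{proof}

Now let $F$ be as in Theorem~\ref{thm:main}, and define $D=\diag(d_1,\dots,d_k)$ by
\[
d_1=1,\qquad d_{j+1}=d_j\,(f_{j,j+1}/f_{j+1,j})^{1/2}.
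\]
Then $DFD^{-1}=\tilde F$ almost everywhere. By the assumptions on $F$, there are
constants $a,b$ with $0<a\le d_j\le b$ almost everywhere, for all $j$. Put
$\kappa=b/a$. We prove Theorem~\ref{thm:main} in the following quantitative form.

\begin{thm}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}, for every $n$ and every
$\phi:\C\to\C$ which is Lipschitz with constant $L$,
\begin{equation}\label{eq:rate}
\Big|\Sigma_\phi(\mathcal A_n)-\int\Sigma_\phi(F(\theta))\dd\mu\Big|
\le\sqrt{2/k}\;\kappa^2L\,\omega_n(F).
\end{equation}
In particular, $\{\mathcal A_n\}_n\sim_\lambda F$ and
$\{\mathcal A_n\}_n\sim_\lambda\tilde F$.
\end{thm}

\begin{proof}
Give $L^2([-\pi,\pi];\C^k)$ the inner product $\ip uv_D=\ip{Du}{Dv}$. Because
$DF=\tilde FD$ and $\tilde F$ is real symmetric, $M_F$ is self-adjoint for this
inner product. Moreover, $\phi(M_F)$ is multiplication by
$G=D^{-1}\phi(\tilde F)D$, and $\tr G=k\,\Sigma_\phi(F)$.

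Apply Lemma~\ref{lem:trace} in this Hilbert space, with
\[
M=M_F,\qquad V=V_n,\qquad P=P_n,\qquad A=P_nM_F|_{V_n},\qquad N=kn .
\]
Eigenvalues and traces do not depend on the inner product. Thus $A$ has the
eigenvalues of $\mathcal A_n$, and \eqref{eq:trace} gives
\[
\tr\big(P\phi(M)|_V\big)=kn\int\Sigma_\phi(F(\theta))\dd\mu .
\]
Since $a\norm u\le\norm u_D\le b\norm u$, the change of inner product increases
operator norms and Hilbert--Schmidt norms by a factor of at most $\kappa$. So, in
the new norms, $\norm P\le\kappa$ and, by \eqref{eq:leak},
$\norm{M|_V-A}_\HS\le\kappa\sqrt n\,\omega_n(F)$. Dividing the inequality of the
lemma by $kn$ yields \eqref{eq:rate}.

The last assertion follows because $\omega_n(F)\to0$, and because $F(\theta)$ and
$\tilde F(\theta)$ are similar for almost every $\theta$.
\end{proof}

\section{Square-integrable symbols with real eigenvalues}\label{sec:L2}

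Under the assumptions of Theorem~\ref{thm:L2}, a bounded symmetrizer need not
exist. We therefore apply Lemma~\ref{lem:trace} in finite dimension, after two
classical reductions. The first is approximation by circulants in the Frobenius
norm, as in \cite{Ty96,AT26}. The second is the diagonal scaling which shrinks
the off-diagonal part of a triangular matrix; see \cite{S02} for its use in
eigenvalue perturbation.

\subsection{Circulant approximation}

Extend all functions periodically. For $0\le s<n$, let $f^{(s)}$ be the mean of $f$
on $I_s=[2\pi s/n,2\pi(s+1)/n)$, and let $E_nf$ be the step function equal to
$f^{(s)}$ on $I_s$. With the unitary matrix
$W_n=n^{-1/2}[\ee^{-2\pi\ii ps/n}]_{p,s=0}^{n-1}$, define
\[
C_n(f)=W_n\diag(f^{(0)},\dots,f^{(n-1)})W_n^* .
\]

\begin{lem}\label{lem:circ}
If $f\in L^2$, then $E_nf\to f$ in $L^2$ and
$\norm{T_n(f)-C_n(f)}_\HS=o(\sqrt n)$.
\end{lem}

\begin{proof}
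We have $\norm{T_n(f)}_\HS\le\sqrt n\norm f_{L^2}$ and
$\norm{C_n(f)}_\HS=\sqrt n\norm{E_nf}_{L^2}\le\sqrt n\norm f_{L^2}$. By linearity
and density, we may therefore take $f=\ee^{\ii l\theta}$. The first claim then
follows from uniform continuity. For the second,
$f^{(s)}=\gamma_n\ee^{2\pi\ii ls/n}$, where $\gamma_n=f^{(0)}\to1$. So the $(p,q)$
entry of $C_n(f)$ is $\gamma_n$ if $p-q\equiv l\pmod n$, and is zero otherwise.
For $n>|l|$, it follows that
\[
\norm{T_n(f)-C_n(f)}_\HS^2=(n-|l|)\,|1-\gamma_n|^2+|l|\,|\gamma_n|^2=o(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Write $\mathcal T_n=[T_n(f_{i,j})]_{i,j=1}^k$. For matrix functions, means are
taken entrywise and $\norm G_{L^2}^2=\int\norm{G(\theta)}_\HS^2\dd\mu$.

The $k\times k$ matrices with real spectrum form a closed set. Let $B_s$ be a point
of this set nearest to $F^{(s)}$ in the Frobenius norm, and let $F_n$ be the step
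function equal to $B_s$ on $I_s$. Since $F(\theta)$ belongs to the set for almost
every $\theta$,
\[
\norm{F_n-E_nF}_{L^2}\le\norm{F-E_nF}_{L^2}\to0 .
\]
Hence $F_n\to F$ in $L^2$, and $\|\bigoplus_s(B_s-F^{(s)})\|_\HS=o(\sqrt n)$.

Conjugation by $I_k\otimes W_n$ and by a permutation turns $[C_n(f_{i,j})]_{i,j=1}^k$
into $\bigoplus_sF^{(s)}$. By Lemma~\ref{lem:circ} and Schur's theorem for each
$B_s$, the matrix $\mathcal T_n$ is thus unitarily similar to
\[
\bigoplus_{s=0}^{n-1}(\Lambda_s+N_s)+Y_n,\qquad\norm{Y_n}_\HS=o(\sqrt n).
\]
Here $\Lambda_s$ is the real diagonal matrix of the eigenvalues of $B_s$, the matrix
$N_s$ is strictly upper triangular, and
$\sum_s\norm{N_s}_\HS^2\le n\norm{F_n}_{L^2}^2$.

Fix $0<\varepsilon<1$ and let $\Delta=\diag(1,\varepsilon,\dots,\varepsilon^{k-1})$.
The map $X\mapsto\Delta^{-1}X\Delta$ multiplies the $(i,j)$ entry by
$\varepsilon^{j-i}$. Conjugating by $I_n\otimes\Delta$, we find that $\mathcal T_n$
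is similar to a matrix $A$ such that, with $M=\bigoplus_s\Lambda_s$,
\[
\norm{M-A}_\HS\le\varepsilon\sqrt n\norm{F_n}_{L^2}+\varepsilon^{1-k}\norm{Y_n}_\HS .
\]
Let $\phi$ be bounded and Lipschitz with constant $L$. Since
$\Sigma_\phi(M)=\int\Sigma_\phi(F_n)\dd\mu$, Lemma~\ref{lem:trace} with $V=\C^{kn}$
and $P=I$ gives
\[
\limsup_{n\to\infty}\Big|\Sigma_\phi(\mathcal T_n)-\int\Sigma_\phi(F_n)\dd\mu\Big|
\le\sqrt{2/k}\,L\,\varepsilon\norm F_{L^2}.
\]
As $\varepsilon$ is arbitrary, this upper limit is zero. Finally, $\Sigma_\phi$ is
bounded and continuous on $\C^{k\times k}$ and $F_n\to F$ in measure, so
$\int\Sigma_\phi(F_n)\dd\mu\to\int\Sigma_\phi(F)\dd\mu$.
\end{proof}

\subsection{The cycle condition}

\begin{cor}\label{cor:cycle}
Let $f_{i,j}\in L^2([-\pi,\pi])$, $1\le i,j\le k$, be real, with $f_{i,j}\ge0$
almost everywhere for $i\ne j$. Suppose that, for every $m$ and all distinct
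indices $i_1,\dots,i_m$, with $i_{m+1}=i_1$,
\[
\prod_{l=1}^mf_{i_l,i_{l+1}}=\prod_{l=1}^mf_{i_{l+1},i_l}
\quad\text{almost everywhere}.
\]
Then $\{[T_n(f_{i,j})]_{i,j=1}^k\}_n\sim_\lambda F$, where $F=[f_{i,j}]_{i,j=1}^k$.
\end{cor}

\begin{proof}
Let $H$ be the real symmetric matrix with the same diagonal as $F$ and with
off-diagonal entries $(f_{i,j}f_{j,i})^{1/2}$. By assumption, the entries of $F$ and
those of $H$ have the same product along each cycle, almost everywhere. Expanding
the determinants over permutations and splitting each permutation into cycles, we
get $\det(zI-F)=\det(zI-H)$. So $F$ has real eigenvalues almost everywhere, and
Theorem~\ref{thm:L2} applies.
\end{proof}

The conjecture in \cite[Section 5]{AT26} assumes that each off-diagonal block is
zero, or is positive definite for all $n$. This forces $f_{i,j}\ge0$ almost
everywhere, because the Fej\'er means of $f_{i,j}$ are Rayleigh quotients of
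$T_n(f_{i,j})$ and converge to $f_{i,j}$ in $L^2$. The statement in \cite{AT26} uses
the letter $k$ both for the number of blocks and for the length of a cycle. We
read it as a condition on cycles of every length, as in the symmetrization
criterion that motivates it. With this reading, the conjecture follows from
Corollary~\ref{cor:cycle}.

\section{Conclusions}\label{sec:end}

Theorem~\ref{thm:main} reduces to a single trace inequality, once $L^2$ carries the
inner product for which multiplication by the symbol is self-adjoint. The same
inequality applies to square-integrable symbols with real eigenvalues, after a
circulant approximation. We leave the following questions open.
\begin{enumerate}
\item Does Theorem~\ref{thm:L2} hold for symbols in $L^1$? Our estimates use the
Hilbert--Schmidt norm and do not reach this case.
\item Under the assumptions of Theorem~\ref{thm:main}, the bound \eqref{eq:rate} is
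$O(n^{-1/2})$ whenever $\sum_l|l|\,\|\hat F(l)\|_\HS^2<\infty$. For which symbols
and test functions can this be improved to $O(n^{-1})$?
\item The constant $\kappa$ may be infinite if an off-diagonal generating function
has a zero. What is the best rate of convergence in that case?
\end{enumerate}

\end{document}
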